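# On the Complexity of Recognizing Arbitrary Facets of the Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Zemel showed that an inequality with integer coefficients, lifted from a minimal cover of cardinality $s$, can be recognized as valid for the $n$-dimensional knapsack polytope, or as a facet of it, in time $O(ns)$. We extend this result to inequalities that need not come from a cover. For any inequality with integer coefficients and right-hand side $b\ge1$, a Monte Carlo algorithm decides validity and finds the dimension of the induced face in $O(n)+\tilde O(b\min\{n,b\})$ arithmetic operations, however large the knapsack weights are. In particular, Zemel's bound holds, with randomization and up to logarithmic factors, for fractional liftings with any fixed denominator. For integer liftings we lower the bound to $O(n)+\tilde O(s^{1.999})$ expected time. We also show that a similar saving for denominator 3 would give a subquadratic singularity test for sparse matrices.

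---

Two questions can be asked about any proposed cutting plane: whether it is valid, and whether it is a facet. The first is an optimization problem. The second concerns the rank of a family of solutions that may be exponentially large, and an algorithm for the first does not obviously answer it.

For the knapsack polytope, the best understood inequalities are those lifted from minimal covers [B, BZ, W]. Zemel [Z] proved that a sequential lifting of a cover of cardinality $s$ can be computed in time $O(ns)$, and that both questions can be answered in that time for liftings with integer coefficients. He asked what happens when the cover is withheld, when the coefficients are fractional, and when the inequality is not a lifting at all.

Hartvigsen and Zemel [HZ] gave an $O(n^2)$ algorithm for integer liftings with the cover withheld. They also showed that fractional liftings are comparable in difficulty to general inequalities, for which validity is co-NP-complete. Chen and Zhu [CZ] proved that general facet recognition is $D^P$-complete, and solved it in time $n^{d+O(1)}$ for inequalities with $d$ distinct positive coefficients. The dimension of a face can also be found by repeatedly optimizing over it [Wa], but here each such optimization involves two knapsack constraints. We know of no earlier bound for general facet recognition that is polynomial in $n$ and the right-hand side $b$ alone.

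In this note we show that the dimension of the face can be found, with randomization, in essentially the time $O(nb)$ that the textbook dynamic program needs for validity. The tight solutions turn out to be spanned by $O(nb)$ solutions read off from that program. When the variables are in random order, any $m$ of these form a matrix that can be applied to a vector in nearly $m+b$ steps, although it may be dense. Methods designed for sparse matrices then give the rank. We also speed up the recognition of integer liftings. We do not improve the bound for computing a sequential lifting.

Section II states the results. Section III collects the tools and structural facts, and Section IV derives the algorithms from them. The remaining proofs are in Section V, and Section VI lists some open questions.

## II. Preliminaries

Let $N=\{1,\dots,n\}$, let $a_0$ and the *weights* $a_j\le a_0$, $j\in N$, be positive integers, and let

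$$P=\mathrm{conv}\Big\{x\in\{0,1\}^N:\ \sum_{j\in N}a_jx_j\le a_0\Big\}.\tag{1}$$

We study an inequality

$$\sum_{j\in N}\beta_jx_j\le b\tag{2}$$

with integer coefficients of any sign and an integer $b\ge1$.

For $T\subseteq N$ we write $\chi(T)$ for the incidence vector and $c(T)=\sum_{j\in T}c_j$ for any vector $c$. We call $\beta(T)$ the *value* of $T$. The set $T$ is *feasible* if $a(T)\le a_0$, and *tight* if it is feasible and has value $b$. Let $r(Y)$ be the rank of the incidence vectors of the tight subsets of $Y$. The hyperplane of (2) misses the origin. Hence a valid inequality (2) induces a face of dimension $r(N)-1$, and it is a facet iff $r(N)=n$.

A *minimal cover* is an infeasible set $S$ all of whose proper subsets are feasible. With $s=|S|\ge 2$, a *lifting* of $S$ is an inequality

$$\sum_{j\in S}x_j+\sum_{j\in N-S}\beta_jx_j\le s-1.\tag{3}$$

It has *denominator* $q$ if its coefficients are multiples of $1/q$. Multiplying by $q$ then gives the form (2) with $b=q(s-1)$.

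In [Z], P1 denotes the computation of a sequential lifting. We keep the names used there for the two recognition tasks, and add a task that contains both.

**P2:** Decide whether a lifting (3) is a facet of $P$.

**P3:** Decide whether a lifting (3) is valid for $P$.

**P4:** Decide whether an arbitrary inequality (2) is valid for $P$ and, if so, find the dimension of its face.

As in [Z], an arithmetic operation counts as one step. The symbol $\tilde O$ hides powers of $\log(nb)$, or of $\log m$ for a matrix problem of size $m$.

Let $\rho\in[1,2]$ be such that the $(\min,+)$-convolution $\big(\min_{i+j=z}(f_i+g_j)\big)_z$ of two real sequences of length $t$ can be computed in time $t^\rho\log^{O(1)}t$. Such a convolution reduces to $O(\sqrt t)$ $(\min,+)$-products of matrices of order $O(\sqrt t)$ [BCD]. A product of order $u$ has a zero-error algorithm with expected time $O(u^{2.998})$ [AV, Theorem 2]. Thus $\rho=1.999$ is admissible for expected time. See [CIMY] for derandomization.

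**Theorem 1:**

(i) *P4 can be done in time $O(n)+\tilde O(b\min\{n,b\})$ by a randomized algorithm. The verdict on validity is always correct, and the dimension is correct with probability at least $1-1/(nb)$. In particular, P2 and P3 for liftings with denominator $q$ take randomized time $O(n)+\tilde O(qs\min\{n,qs\})$. P4 can also be done deterministically in time polynomial in $n$ and $b$.*

(ii) *For liftings with integer coefficients, P2 and P3 can be done without error in time $O(n)+\tilde O(s^\rho)$, even if $S$ is not supplied. The algorithm is deterministic apart from the convolution routine. In particular, expected time $O(n)+\tilde O(s^{1.999})$ suffices.*

Part (i) is the main result. Part (ii) combines an exchange argument from [BZ, Z] with recent knapsack algorithms. The next theorem shows what an improvement of either part would entail.

**Theorem 2:**

(i) *Deciding whether a 0-1 knapsack problem with $m$ items and capacity $H$ attains a given profit reduces, in time $O(m+H)$, to each of P2 and P3 for an integer lifting with $s=H+1$ and $n\le m+s$.*

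(ii) *Deciding whether a 0-1 matrix with $m$ rows and three ones in each row has linearly independent columns over $\mathbb Q$ reduces, in time $\tilde O(m)$, to P2 for a valid lifting with denominator 3 and $n=O(m\log^2m)$.*

Any homogeneous system with $O(m)$ nonzero coefficients, all $\pm1$, can be put in the form required in (ii) by adding variables for zero, for negatives and for partial sums. The best bound we know for this problem is the randomized $\tilde O(m^2)$ of Wiedemann [Wi]. An $O((ns)^{1-\epsilon})$ algorithm for P2 with denominator 3 would beat it. Theorem 2 consists of reductions and gives no unconditional lower bound.

## III. Properties of Tight Sets

We use two known algorithms. The first is due to Cygan et al. [CMWW] in randomized form and to Chan [C, Theorem A.1] in deterministic form.

**Proposition 1:** *Given $m$ items with positive integer sizes and positive profits, the optimal 0-1 knapsack profits for all capacities $0,\dots,t$ can be found in time $(m+t^\rho)\log^{O(1)}(mt)$, by a deterministic reduction to $(\min,+)$-convolution.*

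**Proposition 2** [Wi, KS]: *Let $A$ be a matrix over the prime field $\mathbb F_p$ with at most $u$ rows and at most $u$ columns. A randomized algorithm finds the rank of $A$ and a uniformly random vector of its null space, using $O(u)$ products of $A$ with a vector and $u^2\log^{O(1)}u$ further field operations. It fails with probability $O(u^2/p)$.*

Proposition 2 is usually stated for square matrices. Padding with zeros gives the form above.

For a set $Y$ of items with positive coefficients, let

$$F_Y(z)=\min\{a(T):T\subseteq Y,\ \beta(T)=z\},$$

with $F_Y(z)=\infty$ if there is no such $T$. For $h=1,\dots,b$, let $K_h$ consist of the $\lfloor b/h\rfloor+1$ lightest items with $\beta_j=h$, or of all such items if there are fewer. We call $K=\bigcup_hK_h$ the *core*. Its cardinality $k$ satisfies $k\le n$ and $k=O(b\log 2b)$. This truncation is standard in optimization. Part (b) below shows that its effect on the rank is also easy to determine.

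**Theorem 3:**

(a) *The inequality (2) is valid iff $\beta_j\le b$ for all $j$ and $F_K(z)>a_0$ for $b<z\le2b$.*

(b) *If (2) is valid, then $r(N)=r(K)+|D|$, where*
$$D=\{j\in N-K:\ \beta_j\ge0,\ a_j+F_K(b-\beta_j)\le a_0\}.$$

Number the core $1,\dots,k$ and write $[i]=\{1,\dots,i\}$. For $0\le z\le b$, let $L_i(z)$ be a lightest subset of $[i]$ of value $z$, and let $R_i(z)$ be a lightest subset of $K-[i]$ of value $z$, whenever such subsets exist. We choose them by dynamic programming, starting from $L_0(0)=R_k(0)=\emptyset$ and ignoring undefined candidates:

- $L_i(z)$ is the lighter of $L_{i-1}(z)$ and $L_{i-1}(z-\beta_i)\cup\{i\}$;
- $R_{i-1}(z)$ is the lighter of $R_i(z)$ and $R_i(z-\beta_i)\cup\{i\}$.

For $1\le i\le k$ and $0\le z\le b$, put

$$B(i,z,0)=L_{i-1}(z)\cup R_i(b-z),\qquad B(i,z,1)=L_{i-1}(z)\cup\{i\}\cup R_i(b-z-\beta_i).$$

Those of these sets that are defined and feasible are called *basic*. They are tight, and there are at most $2k(b+1)$ of them.

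**Theorem 4:** *For any numbering of $K$ and any rule for breaking ties, the incidence vector of every tight subset of $K$ is an integer combination of incidence vectors of basic sets.*

A basic set is a shortest path through a prescribed arc in the network of the dynamic program. Theorem 4 is related to Eppstein's description of paths by their departures from a shortest path tree [E].

Writing out all the basic sets could take order $k^2b$ steps. The next theorem is the key to avoiding this. Let $\nu=Cnb$, where $C\ge4$ is a sufficiently large integer constant. The constants in the probability bounds $O(1/\nu)$ below do not depend on $C$.

**Theorem 5:** *Number $K$ in uniformly random order. Give each item an independent uniform label $w_j\in\{1,\dots,\nu^3\}$, and break ties in weight in favor of the smaller total label. With probability $1-O(1/\nu)$, the following holds simultaneously for all lists of basic sets. If the list has $m$ members, the product of its $m\times k$ incidence matrix with a vector can be computed by a fixed program of $\tilde O(m+b)$ additions, and this program can be constructed in time $\tilde O(mk)$.*

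Grouping items by magnitude and splitting them at random, as we do in the proof, is an idea from Bringmann's subset sum algorithm [Br].

For integer liftings no linear algebra is needed. The following is a form of Zemel's criterion [Z, Theorem 3] that does not refer to a lifting sequence.

**Theorem 6:** *Let (3) be valid with integer coefficients, let $b=s-1$, and let*
$$G=S\cup\{j\in N-S:\ \beta_j\ge1,\ a_j+F_S(b-\beta_j)\le a_0\}.$$
*Then (3) is a facet iff every $j\in N-G$ satisfies $\beta_j\ge0$ and $a_j+F_G(b-\beta_j)\le a_0$.*

Theorems 3–6 are proved in Section V.

## IV. The Algorithms

We now deduce Theorem 1. Both algorithms first reject the inequality if some $\beta_j>b$. They then find the core in time $O(n+b)$, by bucketing the items and using linear-time selection in each bucket.

### IV.1. The Task P4: Finding the Dimension of a Face

Dynamic programming gives $F_K(0),\dots,F_K(2b)$ in time $O((k+1)b)$. By Theorem 3, this decides validity and determines $D$. It remains to find $r(K)$, and we may assume $k\ge1$. By Theorem 4, $r(K)$ is the rank of the basic sets. Gaussian elimination therefore proves the deterministic claim of Theorem 1(i).

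For the faster bound, we select a few basic sets by repeated sampling, in the manner of Clarkson [Cl].

**Algorithm Dimension**

Input: A valid inequality (2), with the sets $K$ and $D$.

Output: The dimension of its face.

Begin Dimension

(1) Choose the order and labels as in Theorem 5, and an independent random prime $p\in[\nu^4,2\nu^4]$. Compute the tables $L$ and $R$, storing for each entry its weight, its total label and a pointer to its predecessor. List the set $\mathcal B$ of triples $(i,z,y)$ that give basic sets. Let $A$ be a matrix over $\mathbb F_p$ with $k$ columns and no rows.

(2) Repeat $\lceil2\log_2\nu\rceil$ times:

> (2a) Draw $c$ uniformly from the null space of $A$.
>
> (2b) Compute $U=\{B\in\mathcal B:c(B)\ne0\}$.
>
> (2c) If $U\neq\emptyset$, draw $2k$ members of $U$ independently and uniformly, and append their incidence vectors to $A$.

(3) Output $\mathrm{rank}(A)+|D|-1$.

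End Dimension.

We first check correctness. Let $V$ be the set of members of $\mathcal B$ outside the current row space of $A$. In step (2b) we have $U\subseteq V$, and each member of $V$ is missed with probability $1/p$. Since $|\mathcal B|\le\nu$, the probability that $U\ne V$ in some round is $O(1/\nu)$. It therefore suffices to analyze the process that samples from $V$.

Fix $A$ with $V\neq\emptyset$, and imagine $2k+1$ independent draws from $V$. Let $\pi_t$ be the probability that the $t$-th draw lies outside the span of $A$ and the earlier draws. The $\pi_t$ are nonincreasing. Their sum is the expected increase in rank, which is at most $k$. Hence $\pi_{2k+1}<1/2$.

The expected size of $V$ after step (2c) is $\pi_{2k+1}|V|$, so each round at least halves it. At the end, $V$ is nonempty with probability at most $\nu\cdot\nu^{-2}$. If it is empty, the rank of $A$ is the rank of all the basic sets over $\mathbb F_p$.

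The matrix of basic sets has a nonzero minor of order $r(K)$ and absolute value at most $k!$. At most $k$ of the $\Omega(\nu^4/\log\nu)$ available primes divide this minor. For every other prime, the rank over $\mathbb F_p$ is $r(K)$.

We next bound the time. Step (1) takes $\tilde O(kb)$ steps. The prime is found in $\tilde O(1)$ time by random trials, with failure probability $O(1/\nu)$. In step (2b) we propagate $c(L_i(z))$ and $c(R_i(z))$ along the pointers, which takes $O(kb)$ steps.

The matrix $A$ never has more than $m=O(k\log\nu)$ rows, and each can be written out in $O(k)$ steps. Theorem 5 applies to these rows although they are chosen adaptively, because it covers all lists at once. We abandon the run if a program exceeds the bound of that theorem. By Proposition 2, steps (2a) and (3) each take time

$$\tilde O\big(mk+(m+k)(m+b)+(m+k)^2\big)=\tilde O(k^2+kb)=\tilde O(kb).$$

The probability that any call to Proposition 2 fails is $O(1/\nu)$.

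The total time is thus $O(n)+\tilde O(b\min\{n,b\})$. The total error probability is $O(1/\nu)$, which is at most $1/(nb)$ for large $C$. This proves Theorem 1(i).

### IV.2. The Tasks P2 and P3: Integer Liftings

Here $b=s-1$. Proposition 1 computes a table $F_Y$ as follows. Give $j\in Y$ the size $\beta_j$ and the profit $M\beta_j-a_j$, where $M=a(N)+1$. If $F_Y(z)$ is finite, the optimum at capacity $z$ is $Mz-F_Y(z)>M(z-1)$. Otherwise it is at most $M(z-1)$.

We compute $F_K$ up to $2b$ in this way, and settle P3 by Theorem 3(a). Suppose the inequality is valid. If no cover is supplied, let $S$ consist of the $b+1$ lightest items with coefficient 1. This set is infeasible by validity. Term by term, it is no heavier than the unknown minimal cover, so its proper subsets are feasible. The inequality is therefore a lifting of this $S$.

Sorting $S$ gives $F_S$, and $G$ is then found in time $O(n)$. Keeping only the $\lfloor b/h\rfloor$ lightest members of $G$ with each coefficient $h$ does not change $F_G(0),\dots,F_G(b)$. A second use of Proposition 1 gives these numbers, and Theorem 6 settles P2 in $O(n)$ further steps. Both uses involve $O(s\log s)$ items and capacity $O(s)$. This proves Theorem 1(ii).

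## V. Proofs of Theorems 2–6

Two more known results are needed: the isolation lemma and the routing property of Beneš networks.

**Proposition 3** [MVV]: *Give the elements of a $k$-element set independent uniform labels from $\{1,\dots,W\}$. In any fixed nonempty family of subsets, the member of least total label is unique with probability at least $1-k/W$.*

**Proposition 4** [Be, Wk]: *Every permutation of $2^\kappa$ consecutive integers, $\kappa\ge1$, is a product of $2\kappa-1$ permutations, the $t$-th of which moves each point by $0$ or $\pm2^{i_t}$, where $i_t$ depends only on $t$ and $\kappa$. The factors can be found in time $O(\kappa2^\kappa)$.*

**Proof of Theorem 3:** (a) The conditions are necessary, since singletons are feasible. Conversely, suppose that all $\beta_j\le b$ and that (2) is not valid. Take an inclusion-minimal feasible set $T$ with $\beta(T)>b$. Then $\beta(T)-\beta_j\le b$ for all $j\in T$. Hence the coefficients in $T$ are positive, $\beta(T)\le2b$, and $T$ has at most $\lfloor b/h\rfloor+1$ items with coefficient $h$. Replacing these by equally many lightest items of $K_h$, for each $h$, shows that $F_K(\beta(T))\le a_0$.

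(b) A tight set contains no item with a negative coefficient, since deleting that item would violate (2). Let $T$ be tight and $j\in T-K$. If $\beta_j=0$, then $T-j$ is tight. If $\beta_j=h\ge1$, then $|K_h|=\lfloor b/h\rfloor+1$, while $|T\cap K_h|\le\lfloor b/h\rfloor-1$. So $K_h-T$ has at least two members, and replacing $j$ by any of them gives a tight set.

Applying these operations to all but one of the items of $T-K$ shows that the remaining item is in $D$. Thus all tight sets lie in $K\cup D$. Conversely, each $j\in D$ belongs to a tight subset of $K+j$. Hence $r(N)\ge r(K)+|D|$.

For the reverse inequality, let $c\in\mathbb R^K$ vanish on all tight subsets of $K$. For $j\in D$ with $\beta_j\geq 1$, fix a heaviest member $j^*$ of $K_{\beta_j}$ and set $c_j=c_{j^*}$. For $j\in D$ with $\beta_j=0$, set $c_j=0$. We show by induction on $|T-K|$ that $c(T)=0$ for every tight $T$.

Take $j\in T-K$. If $\beta_j=0$, then $c(T)=c(T-j)=0$. If $\beta_j\geq 1$ and $j^*\notin T$, then $c(T)=c(T-j+j^*)=0$. In the remaining case, choose distinct $i,i'\in K_{\beta_j}-T$. Since $c_j=c_{j^*}$,

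$$c(T)=c(T-j+i)+c(T-j+i')-c(T-j-j^*+i+i').$$

The three sets on the right are tight, because $a_i,a_{i'}\le a_{j^*}\le a_j$. Each has fewer items outside $K$ than $T$ has, so $c(T)=0$.

Thus the vectors of $\mathbb R^{K\cup D}$ that vanish on all tight sets form a space of dimension at least $k-r(K)$. That is, $k+|D|-r(N)\ge k-r(K)$. ∎

**Proof of Theorem 4:** Let $T\subseteq K$ be tight. Put $z_i=\beta(T\cap[i])$, and let $y_i$ be the $i$-th coordinate of $\chi(T)$. The sets $L_i(z_i)$ and $R_i(b-z_i)$ exist, and they are no heavier than $T\cap[i]$ and $T-[i]$, respectively. Therefore

$$B_i=B(i,z_{i-1},y_i)\qquad\text{and}\qquad C_i=L_i(z_i)\cup R_i(b-z_i)$$

are defined and no heavier than $T$, for $1\le i\le k$. So $B_i$ is basic. By the recursion for $L_i$, we have $C_i=B(i,z_i-y\beta_i,y)$ for some $y\in\{0,1\}$, so $C_i$ is basic too. Finally,

$$\sum_{i=1}^k\chi(B_i)-\sum_{i=1}^{k-1}\chi(C_i)=\chi(L_0(0))+\chi(T)+\chi(R_k(0))=\chi(T).\qquad ∎$$

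**Proof of Theorem 5:** A basic set is a disjoint union of a set $L_{i-1}(z)$, a set $R_i(z')$ and at most one further item. Reversing the order exchanges the roles of $L$ and $R$. It therefore suffices to construct a program which, given a vector $c$, computes $c(L_i(z))$ for $m$ prescribed pairs $(i,z)$. We first establish two properties that do not depend on these pairs.

Call $T\subseteq Y$ *canonical in $Y$* if $(a(T),w(T))$ is lexicographically strictly smaller than $(a(T'),w(T'))$ for every other $T'\subseteq Y$ of the same value. There is at most one canonical set of each value. If $T$ is canonical in $Y$ and $Y'\subseteq Y$, then $T\cap Y'$ is canonical in $Y'$, since a competitor for $T\cap Y'$ could be substituted into $T$. The first property is:

(A) Every set $L_i(z)$ is canonical in $[i]$.

The dynamic program returns a lexicographic minimizer. Fix the order, and apply Proposition 3 to the lightest subsets of $[i]$ of value $z$. Summing over $(i,z)$ shows that (A) fails with probability at most $k^2(b+1)/\nu^3=O(1/\nu)$.

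For each power of two $h\le b$, let $E_h=\{j\in K:h\le\beta_j<2h\}$ and $g=\lfloor b/h\rfloor$. A subset of $K$ of value at most $b$ has at most $g$ items in $E_h$. Let $k'$ be the least power of two with $k'\ge k$. A *block of index $t$* is an interval of positions $\{(t-1)\ell+1,\dots,t\ell\}\subseteq[k']$, where $\ell$ is a power of two. Positions beyond $k$ hold no item. The second property is:

(B) For all $i,z,h$ and every block $I$, of index $t$,
$$|L_i(z)\cap E_h\cap I|\le\mu_t:=6g/t+3\log_2\nu.$$

To bound the probability of failure, fix $i,z,h,I$. Condition on the labels and on the set $Y$ of items occupying the first $i$ positions. The canonical subset of $Y$ of value $z$, if there is one, is now determined, while the arrangement of $Y$ is still uniform.

We have $|I\cap[i]|\le i/t$. So any $u$ given items of $Y$ all fall in $I$ with probability at most $t^{-u}$. For $u=\lceil\mu_t\rceil$, the canonical set has $u$ or more items in $E_h\cap I$ with probability at most

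$$\binom gu t^{-u}\le\Big(\frac{eg}{tu}\Big)^u\le2^{-u}\le\nu^{-3}.$$

There are $O(k^2b^2)=O(\nu^2)$ choices of $i,z,h,I$. Hence (A) and (B) both hold with probability $1-O(1/\nu)$. Assume from now on that they do.

Fix $h$. Form a binary tree of blocks with root $[k']$, halving a block whenever its length exceeds 1 and its index is at most $g$. Every node has index at most $2g$. Every leaf is a single position or has index greater than $g$.

A *trace* at a node $I$ is a nonempty set $L_i(z)\cap E_h\cap I$, where $(i,z)$ is a prescribed pair. Working upward, the program computes the sum of $c$ over each distinct trace once. At a leaf this takes $O(\log\nu)$ additions, by (B). At an internal node it takes at most one addition, using the traces at the two children.

It remains to count the distinct traces on one level of the tree. For each prescribed pair $(i,z)$, at most one block of the level meets $[i]$ without being contained in it. Such blocks account for at most $m$ traces.

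Every other trace has $I\subseteq[i]$. By (A) it is canonical in $E_h\cap I$, so it is determined by $I$ and its value. By (B) this value is a positive integer not exceeding $2h\mu_t$. The blocks of a level have distinct indices, and $gh\le b$. So the level has at most

$$m+\sum_{t=1}^{2g}2h\mu_t=m+O(b\log\nu)$$

distinct traces.

There are $O(\log\nu)$ levels and $O(\log\nu)$ values of $h$. Adding the results at the roots over all $h$ gives the required sums with $O((m+b\log\nu)\log^3\nu)$ additions in all. To construct the program, write out the $m$ sets and identify equal traces by radix sorting. This takes $O(mk)$ steps for each level and each $h$. ∎

**Proof of Theorem 6:** Suppose the condition holds. The sets $S-i$, $i\in S$, are tight and span $\mathbb R^S$. Each $j\in G-S$ belongs to a tight subset of $S+j$, and each $j\notin G$ belongs to a tight subset of $G+j$. Hence $r(N)=n$.

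Conversely, let (3) be a facet and $j\notin G$. Then $j$ belongs to a tight set $T$. By validity, all coefficients in $T$ are nonnegative. Let $i\in T-G$ with $i\ne j$, and put $h=\beta_i$. If $h=0$, delete $i$ from $T$.

Otherwise $1\le h\le b$ and $a_i>a_0-F_S(b-h)$. The $h$ heaviest and the $b-h$ lightest members of $S$ together form a proper subset of $S$, which is feasible. So any $h$ members of $S$ weigh less than $a_i$ in total. Since $|T\cap S|\le b-h$, we can replace $i$ by $h$ members of $S-T$, and the set stays tight.

Repeating these steps gives a tight subset of $G+j$ containing $j$, as required. ∎

**Proof of Theorem 2:** Both reductions use the same construction. Take positive integers $H$ and $\lambda$, and a set $J$ of items with positive integer sizes $h_j\le H$ and positive integer profits $d_j$. Call $T\subseteq J$ *winning* if $h(T)\le H$ and $d(T)\ge\lambda$.

Put $M=\lambda+d(J)$ and $a_0=MH$. Let $S$ consist of $H$ heavy items of weight $M$ and one light item of weight $\lambda$. This is a minimal cover. Let $N=S\cup J$, and for $j\in J$ put

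$$a_j=Mh_j-d_j,\qquad\beta_j=h_j-\theta_j,$$

where $\theta_j\in[0,1)$ will be chosen below. Let $J'=\{j\in J:\theta_j>0\}$.

Consider a set made of $u$ heavy items, $y\in\{0,1\}$ light items and $T\subseteq J$. Its weight is $M(u+h(T))+y\lambda-d(T)$, and its value is $u+h(T)+y-\theta(T)$. Feasibility forces $u+h(T)\le H$. So the value of a feasible set is at most $H-\theta(T)$, unless $u+h(T)=H$ and $y=1$. A set of this last kind has value $H+1-\theta(T)$, and it is feasible iff $T$ is winning. Every winning $T$ occurs in this way.

The sets $S-i$ are tight, and so is each $j\in J-J'$ together with $H-h_j$ heavy items. These sets span $\mathbb R^{N-J'}$. We conclude:

(∗) The lifting is valid iff $\theta(T)\ge1$ for every winning $T$. In that case it is a facet iff the vectors $\chi(T\cap J')$, for $T$ winning with $\theta(T)=1$, span $\mathbb R^{J'}$.

(i) Discard items that do not fit or have no positive profit, let $\lambda$ be the target profit, and take $\theta=0$. By (∗), the lifting is a facet if no set is winning, and is invalid otherwise.

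(ii) We may assume that the matrix has no zero column. Call its $3m$ ones *entries*. Give the three entries of row $e\in\{1,\dots,m\}$ the initial addresses

$$10m+e,\qquad20m+e,\qquad-30m-2e$$

and the respective costs $2e^2$, $2e^2$, $-4e^2$. Three initial addresses sum to zero iff there is one of each kind and their rows satisfy $e_1+e_2=2e_3$. The total cost is then $(e_1-e_2)^2$. So the triples of entries with address sum zero and nonpositive cost are exactly the rows.

Give the entries the final addresses $1,\dots,3m$, column by column. Apply Proposition 4 to an interval of length $O(m)$ containing all the addresses. We obtain injective address maps $\sigma_0,\dots,\sigma_\Lambda$, with $\Lambda=O(\log m)$, leading from the initial to the final addresses. Each difference $\sigma_t-\sigma_{t-1}$ takes at most three values.

The *nodes* of an entry $o$ are the pairs $(t,\sigma_t(o))$, where $t$ is called the level. Join each node of an entry to its next node. Also join $(\Lambda,i)$ to $(\Lambda,i+1)$ whenever their entries share a column. The connected components then correspond to the columns.

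A join from $(t,i)$ to $(t',i+\delta)$ has *type* $(t,t',\delta)$. There are $Z\le3\Lambda+1$ types. Label them by distinct integers $\tau\in[Z,2Z)$. The set $J$ consists of the following items, each with a vector in $\mathbb Z^3$.

| Item | Vector | $\theta$ | Cost |
|---|---|---|---|
| each node $(t,i)$ | $(0,t,i)$ | $1/3$ | that of its entry if $t=0$, otherwise $0$ |
| a *link* for each join from $(t,i)$ with label $\tau$ | $(\tau,0,-i)$ | $2/3$ | $0$ |
| two *markers* for each type $(t,t',\delta)$ with label $\tau$ | $(-\tau,-t,0)$ and $(-\tau,-t',-\delta)$ | $0$ | $-2m^2$ |

Call a triple of items *good* if its vectors sum to zero and its cost is nonpositive. No two labels add up to a third. So the first coordinates of a good triple are either $0,0,0$ or $\tau,-\tau,0$.

In the first case the triple consists of three nodes of level 0, and it is good iff it comes from a row. In the second case it consists of a link, a marker of the same type, and a node. The vectors then sum to zero iff the node is the end of the join indicated by the marker, and the cost is automatically nonpositive. Thus there is one good triple for each row and one for each end of each join. Every good triple has $\theta(T)=1$.

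Here $J'$ is the set of nodes and links. Let $c\in\mathbb R^{J'}$ satisfy $c(T\cap J')=0$ for all good $T$. The triples containing links force $c$ to have a single value on all nodes of a column, and the opposite value on its links. The row triples say that these column values form a null vector of the matrix. Conversely, every null vector gives such a $c$. So the vectors $\chi(T\cap J')$, $T$ good, span $\mathbb R^{J'}$ iff the columns are independent.

It remains to make the winning sets coincide with the good triples. The three coordinates of the item vectors are $O(\log m)$, $O(\log m)$ and $O(m)$ in absolute value. Use a mixed radix encoding whose bases exceed six times these bounds. It replaces the vector of item $j$ by an integer $v_j$, with $|v_j|\le\Delta=O(m\log^2m)$, so that three of the integers sum to zero iff their vectors do. Write $\gamma_j$ for the cost of $j$, let $Q=1+\sum_j|\gamma_j|$, and put

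$$h_j=5\Delta+v_j,\qquad H=15\Delta,\qquad d_j=Qh_j-\gamma_j,\qquad\lambda=QH.$$

If $h(T)<H$, then $d(T)<\lambda$. Since $4\Delta\le h_j\le6\Delta$, we have $h(T)=H$ iff $T$ is a triple with $v(T)=0$. Such a triple wins iff $\gamma(T)\le0$. So the winning sets are exactly the good triples.

By (∗), the lifting is valid, and it is a facet iff the columns are independent. It has denominator 3, and $n=H+1+O(m\log m)=O(m\log^2m)$. The construction takes time $\tilde O(m)$. ∎

## VI. Summary

The dimension of the face induced by any valid integer inequality with right-hand side $b\geq 1$ can be found in randomized time $O(n)+\tilde O(b\min\{n,b\})$, and deterministically in time polynomial in $n$ and $b$. Facet recognition is therefore polynomial whenever the inequality has polynomially bounded integer coefficients, whatever the knapsack weights. Integer liftings can be recognized in time subquadratic in $s$, apart from reading the input, while liftings with denominator 3 already encode sparse linear systems.

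We leave three questions open. Can liftings with denominator 2 be recognized in subquadratic time? Can the parameter $b$ in Theorem 1(i) be replaced by the largest coefficient? Can P1, for an arbitrary prescribed sequence, be done in time $O(ns^{1-\epsilon})$?
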